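# Smoothness and Coefficient Decay without Balance: Haar-like Bases on Arbitrary Trees and Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet methods rely on the fact that the smoothness of a function can be read off the magnitudes of its coefficients in an orthonormal basis. Gavish, Nadler and Coifman extended this principle to data organized in a hierarchical tree, provided the tree is balanced. We ask which trees, and more generally which metrics, admit such a basis. First, we prove that every tree does, with constants that depend neither on the tree nor on the measure. The basis is Haar-like and has a linear time transform, but it differs from the usual choices, which provably fail. Second, we determine how far the principle extends beyond trees. On a compact space with a doubling measure, such a basis exists if and only if the metric is a snowflake. On a cube or a compact manifold we identify all moduli of continuity for which it exists. These include logarithmic moduli, which classical wavelet theory excludes. As an application, we find the minimax risk of semi-supervised learning on every tree, up to a factor depending only on the Hölder exponent.

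## 1. Introduction

Many methods of nonparametric inference treat a function one coefficient at a time. Two properties of the basis justify this. Orthonormality splits the squared error into a sum over coefficients. A characterization of smoothness by coefficient decay splits the prior assumption in the same way. Together they turn a smoothness class into a box with orthogonal edges.

Gavish et al. (2010) obtained both properties for general datasets equipped with a tree of nested folders. Their main hypothesis is that the tree is *balanced*, so that each subfolder holds a fraction of its parent bounded away from 0 and 1. Many natural trees violate it. Single linkage clustering produces long chains of lopsided splits, and a taxonomy may split one folder into thousands. Moreover, when a folder has three or more subfolders, the Haar-like functions on it are determined only up to a rotation. On a balanced tree this rotation is immaterial, and it is left unspecified.

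In this paper we ask whether balance is a requirement on the tree at all, or only the price of leaving the rotation unspecified. We make two contributions. First, we give an explicit rotation for which smoothness and coefficient decay are equivalent on *every* tree, with universal constants and an optimal dependence on the Hölder exponent. Second, we identify what does prevent such an equivalence in a metric space with a doubling measure. The only obstruction is the presence of arbitrarily long, nearly straight chains of points.

## 2. Problem Setting and Related Work

Let $X$ carry a probability measure $\nu$ and a metric $\rho$. Inner products and norms are taken with respect to $\nu$, and
$$[f]_\rho=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)} .$$
By a *basis* we mean an orthonormal basis $\{\mathbf 1\}\cup\{\psi_i\}$ of $L^2(\nu)$.

**Definition 2.1** *A basis has distortion at most $K$ for $\rho$ if there are weights $w_i>0$ such that, for all $f\in L^2(\nu)$,*
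$$\sup_i\frac{|\langle f,\psi_i\rangle|}{w_i}\le [f]_\rho\le K\sup_i\frac{|\langle f,\psi_i\rangle|}{w_i}. \tag{1}$$

On an infinite space $[f]_\rho$ refers to the continuous representative of $f$, and is infinite if there is none.

Our main case is a dataset of $N\ge2$ points, each of positive mass, with a tree of folders. The root is $X$, the leaves are single points, and each folder that is not a leaf is partitioned into two or more subfolders. For $x\ne y$, the tree metric $d(x,y)$ is the mass of the smallest folder containing both points. A function is $(C,\alpha)$-Hölder if $[f]_{d^\alpha}\le C$.

If all ratios of subfolder mass to parent mass lie in $[\underline B,\overline B]$, the proofs of Gavish et al. (2010) show that every Haar-like basis has distortion
$$O\big(\underline B^{-3/2}(1-\overline B^{\alpha})^{-1}\big) \tag{2}$$
for $d^\alpha$. Aimar et al. (2024) treat the dyadic half-line. For general measures, Girardi & Sweldens (1997) build Haar bases by repeated binary splitting and prove that they are unconditional in $L^p$, $1<p<\infty$. López-Sánchez et al. (2014) show that without doubling this property depends on the choice of Haar system. We show in Section 5 that for Hölder smoothness even binary splitting has unbounded distortion.

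If orthogonality is dropped, the problem on trees is understood: the Lipschitz functions on an infinite separable ultrametric space form a space isomorphic to $\ell_\infty$ (Cúth & Doucha, 2016). That isomorphism does not involve the measure and does not decompose the squared error.

Beyond trees, orthonormal characterizations of Hölder classes go back to Ciesielski (1963). Auscher & Hytönen (2013) and Hytönen & Tapiola (2014) construct regular orthonormal wavelets for any doubling measure, and we use their construction. For a general modulus of continuity $\omega$, the classical wavelet characterization assumes, among other things, that $\int_0^t\omega(s)\,ds/s=O(\omega(t))$ (Jaffard & Meyer, 1996). We show that this condition can be dropped by changing the basis. We know of no earlier necessary and sufficient condition for (1) to hold in *some* basis.

## 3. Main Results

### 3.1. Trees and Light Folders

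For a folder $Q$, let $W_Q$ be the space of mean zero functions that are supported on $Q$ and constant on its subfolders. These spaces and the constants form an orthogonal decomposition of $L^2(\nu)$. A *Haar-like basis* is obtained by choosing an orthonormal basis of each $W_Q$.

In each folder we mark one subfolder of largest mass, and call the other subfolders *light*. We write $R$ for a light folder and $R^+$ for its parent. The number of light subfolders of $Q$ is $\dim W_Q$, so light folders can index a basis.

For $0<\epsilon\le1$,
$$\#\{R:\nu(R)\ge\epsilon\}\le 1/\epsilon-1. \tag{3}$$
Indeed, the folders of mass at least $\epsilon$ form a subtree with at most $1/\epsilon$ terminal nodes. Each of its other nodes keeps its marked subfolder, so the subtree has one light folder fewer than it has terminal nodes.

### 3.2. The Ladder Basis

Fix a folder $Q$ whose subfolders have relative masses $p_0,\dots,p_{b-1}$, the marked one having index 0. We work in $L^2(p)$ on this index set. For a set of indices $G$, put $e_G=\mathbf 1_G/\sqrt{p(G)}$. The construction has three steps.

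*Grouping.* Let $G_0=\{0\}$, and write $q_j=p(G_j)$. As long as the unused indices have total mass at least $2q_j$, form $G_{j+1}$ by adding unused indices one at a time until their mass reaches $2q_j$. Let $G_r$ be the last group, and $G_*$ the set of indices left over.

*Shifting.* For $i\neq0$ define
$$v_i=\begin{cases}e_{\{i\}}+\sqrt{p_i/q_j}\,\big(e_{G_{j-1}}-e_{G_j}\big), & i\in G_j,\\ e_{\{i\}}, & i\in G_*.\end{cases} \tag{4}$$

*Reflecting.* Set
$$u_i=v_i-\langle v_i,\mathbf 1\rangle\,z,\qquad z=\frac{e_{G_r}+\mathbf 1}{1+\sqrt{q_r}}. \tag{5}$$

If $R$ is the subfolder with index $i$, let $\psi_R=u_i/\sqrt{\nu(Q)}$, viewed as a function on $Q$ and extended by zero. We call $\{\mathbf 1\}\cup\{\psi_R\}$ the *ladder basis*.

The functions $e_{\{i\}}$, $i\ne0$, miss the direction $e_{\{0\}}$, whereas a basis of $W_Q$ must miss the constant. Exchanging these two directions at once is costly when $p_0$ is small. The shift first moves the missing direction to a set of mass more than $1/4$, along a ladder of sets of comparable masses. These sets are disjoint, so the costs do not accumulate. A Householder reflection then completes the exchange. The shift is a finite form of the absorption argument used in the decomposition method of Pełczyński (1960).

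**Lemma 1** *The ladder basis is a Haar-like orthonormal basis, and*
$$\|\psi_R\|_1\le4\,\nu(R)^{1/2}. \tag{6}$$
*If $Q'$ is a subfolder of $Q$ and $x\in Q'$, then*
$$\sum_{R:\,R^+=Q}\nu(R)^{1/2}|\psi_R(x)|\le\min\Big\{6,\ 12\Big(1-\frac{\nu(Q')}{\nu(Q)}\Big)\Big\}. \tag{7}$$

For equal masses, the lemma gives an orthogonal matrix of every order with a constant first row, such that the remaining rows have absolute row sums at most 4 and absolute column sums at most 6.

By (4) and (5), the coefficients on $Q$ require only the means of $f$ over the subfolders, the groups and $Q$ itself. The full transform and its inverse therefore cost $O(N)$ operations.

### 3.3. Smoothness and Coefficient Decay on Every Tree

Our first result removes both balance parameters from (2).

**Theorem 1** *Consider any tree, any measure and any $0<\alpha\le1$. If $f$ is $(C,\alpha)$-Hölder, then for every light folder $R$,*
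$$|\langle f,\psi_R\rangle|\le 2C\,\nu(R^+)^\alpha\,\nu(R)^{1/2}. \tag{8}$$
*Conversely, if $|\langle f,\psi_R\rangle|\le C\,\nu(R^+)^\alpha\nu(R)^{1/2}$ for all $R$, then $f$ is $(24C/\alpha,\alpha)$-Hölder. Thus the ladder basis has distortion at most $48/\alpha$ for $d^\alpha$.*

The $\ell_1$ approximation theorem of Gavish et al. extends as well. By (3), at most $1/\epsilon$ terms remain when we discard all $\psi_R$ with $\nu(R)<\epsilon$. By (6), the resulting $L^1$ error is at most $4\sqrt\epsilon\sum_R|\langle f,\psi_R\rangle|$.

In Theorem 1 one basis serves all exponents. If the basis may depend on the smoothness class, the factor $1/\alpha$ also disappears.

**Theorem 2** *For every ultrametric $\rho$ on a finite set and every probability measure of full support, some basis has distortion at most 96 for $\rho$.*

This applies to $d^\alpha$, and to any other increasing function of $d$. The next theorem shows that the difference between Theorems 1 and 2 cannot be removed by any basis, Haar-like or not.

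**Theorem 3** *Consider the complete binary tree with $2^L$ leaves and the uniform measure, and let $1/L\le\alpha\le1$. If a basis has distortion at most $K$ for $d$, then its distortion for $d^\alpha$ is at least*
$$\frac{1}{32\,\alpha\,(\log_2K+5)}. \tag{9}$$
*This is sharp up to constants: for every integer $1\le s\le1/\alpha$, some basis has distortion at most $48\cdot2^s$ for $d$ and at most $96/(s\alpha)$ for $d^\alpha$.*

### 3.4. Beyond Trees

Smoothness with respect to a tree differs from smoothness in the space from which the data were drawn, so we pose the same question there.

A measure is *doubling* with constant $D$ if $0<\nu(B(x,2t))\le D\,\nu(B(x,t))$ for all balls. A metric is a *snowflake* if it is within constant factors of $\sigma^\beta$, for some metric $\sigma$ and some $0<\beta<1$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0.

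**Theorem 4** *Let $(X,\rho)$ be a compact metric space with more than one point, and let $\nu$ be a doubling Borel probability measure on it.*

*(a) Some basis has finite distortion for $\rho$ if and only if $\rho$ is a snowflake.*

*(b) Suppose that $X$ is geodesic, and let $\omega$ be a modulus. Some basis has finite distortion for $\omega\circ\rho$ if and only if there are $A<\infty$ and $0<\gamma<1$ such that*
$$\omega(t)\le A\,(t/s)^\gamma\,\omega(s),\qquad 0<s\le t\le\operatorname{diam}X. \tag{10}$$

Sufficiency in (a) is a standard consequence of Hytönen & Tapiola (2014). The new statements are necessity in both parts, and sufficiency in (b) with no assumption on how fast $\omega$ tends to zero. Part (b) is not contained in (a), since $\nu$ need not be doubling for $\omega\circ\rho$.

For example, on a cube the functions with modulus $1/\log(1/t)$ near zero are characterized by coefficient decay in a suitable basis. Those with modulus $t\log(1/t)$ are not so characterized in any basis.

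Orthogonality is essential to the negative statements. On $X=\{0\}\cup\{1/k:k\ge1\}$, the slopes across the gaps identify the Lipschitz functions modulo constants with $\ell_\infty$, isometrically. Yet $X$ is not a snowflake, so for the doubling measure $\nu(\{1/k\})\propto k^{-2}$ no basis has finite distortion.

Lemma 1 and all the theorems are proved in the supplementary material.

## 4. Semi-Supervised Learning

We return to a finite dataset with a known tree and measure. We observe $n\ge3$ independent, identically distributed pairs $(s_j,y_j)$, where $s_j\sim\nu$, $|y_j|\le1$ and $\mathbb E[y_j\mid s_j]=f(s_j)$. The goal is to estimate $f$ on all of $X$.

Put $\psi_X=\mathbf 1$ and $\tau=\log(2n^2)/n$. For $R=X$, and for each light folder with $\nu(R)\ge\tau$, let
$$\tilde a_R=\frac1n\sum_j y_j\psi_R(s_j),\qquad \hat a_R=\operatorname{sign}(\tilde a_R)\big(|\tilde a_R|-7\sqrt\tau\big)_+ . \tag{11}$$
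Our estimator $\hat f$ is $\sum\hat a_R\psi_R$, truncated to $[-1,1]$. Define also
$$\mathcal E_n(C,\alpha)=\frac1n+\sum_{R\text{ light}}\min\Big\{C^2\nu(R^+)^{2\alpha}\nu(R),\ \frac1n\Big\}. \tag{12}$$

**Theorem 5** *Consider any tree and measure, and let $0<C\le1$ and $0<\alpha\le1$. The minimax value of the expected squared $L^2(\nu)$ error, over all label distributions with $(C,\alpha)$-Hölder $f$, lies between $\alpha^2\mathcal E_n/4608$ and $4\mathcal E_n$. The estimator (11), which uses neither $C$ nor $\alpha$, satisfies on this class*
$$\mathbb E\|\hat f-f\|^2\le200\log(2n^2)\,\mathcal E_n(C,\alpha). \tag{13}$$
*Moreover, with probability at least $1-1/n$, we have $[\hat f]_{d^\beta}\le(48/\beta)[f]_{d^\beta}$ for all $0<\beta\le1$.*

Given Theorem 1, the argument follows the classical theory of estimation over boxes (Donoho et al., 1990) and of soft thresholding (Donoho, 1995).

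On a large complete binary tree, with $C$ and $\alpha$ fixed, (12) has the familiar order $n^{-2\alpha/(2\alpha+1)}$. If the root splits directly into $N$ points of equal mass, it has order $1/n+\min\{C^2,N/n\}$. Imbalance can thus make learning harder by enlarging the Hölder class, and (12) measures by how much.

## 5. Comparison with Standard Bases

The choice of rotation in Theorem 1 matters already when the root splits directly into $N$ points of equal mass. Then $[f]_d$ is the oscillation of $f$. Testing (1) on $\frac12\operatorname{sign}\psi_i$ gives $w_i\ge\frac12\|\psi_i\|_1$. Testing it on the mean zero function $\sum_i\operatorname{sign}(\psi_i(x))w_i\psi_i$ then gives
$$K\ge\frac12\max_x\sum_i\|\psi_i\|_1\,|\psi_i(x)|. \tag{14}$$

*Table 1.* Distortion on a single folder with $N$ equal subfolders.

| Basis | Distortion |
|---|---|
| Bounded by $M$ (cosine, Walsh) | at least $(N-1)/(2M^2)$ |
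| One Householder reflection | at least $(N-1)/(2\sqrt N)$ |
| Any repeated binary splitting | at least $\frac12\log_2N$ |
| Ladder | at most $24$ |

For the first row, use $\|\psi_i\|_1\ge1/M$ and average (14) over $x$. The second row is (5) with $r=0$ and no shift. There $|u_i(0)|=1$ and $\|u_i\|_1\ge N^{-1/2}$.

For the third row, choose $x$ by always following the larger part. A split that removes a fraction $t_j\le\frac12$ of the current set contributes $t_j$ to (14). Since $\prod_j(1-t_j)=1/N$ and $-\log_2(1-t)\le2t$ on $[0,\frac12]$, we get $\sum_jt_j\ge\frac12\log_2N$. The last row follows from Lemma 1 with $w_R=2\nu(R)^{1/2}$.

## 6. Summary and Discussion

With a suitable Haar-like basis, smoothness and coefficient decay are equivalent on every tree. Among compact spaces with a doubling measure, such an equivalence is possible exactly for snowflakes. We have not optimized the constants, and the advantage over binary splitting in Table 1 is asymptotic. The best constant in Theorem 2 remains open, as does a version of Theorem 4(a) without doubling.

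## A. Supplementary Material

We write $f_Q$ for the mean of $f$ on a folder $Q$, and $a_R=\langle f,\psi_R\rangle$.

**Proof of Lemma 1:** Every index has mass at most $p_0\le q_j$, so
$$2q_j\le q_{j+1}\le3q_j .$$
The groups have total mass less than $2q_r$, and so does $G_*$. Hence $q_r>1/4$. It follows that $z\ge0$, $\|z\|_1=1$ and $\|z\|_\infty=q_r^{-1/2}<2$.

Let $Y$ be the orthogonal complement of $e_{G_0},\dots,e_{G_r}$. The functions $e_{\{i\}}$, $i\ne0$, form an orthonormal basis of $Y\oplus\operatorname{span}\{e_{G_1},\dots,e_{G_r}\}$. The map that fixes $Y$ and sends $e_{G_j}$ to $e_{G_{j-1}}$ is an isometry of this space onto $e_{G_r}^\perp$. It sends $e_{\{i\}}$ to $v_i$, so the $v_i$ are orthonormal and orthogonal to $e_{G_r}$.

Put $c_i=\langle v_i,\mathbf 1\rangle$. Then $\langle v_i,z\rangle=c_i/(1+\sqrt{q_r})$ and $\|z\|^2=2/(1+\sqrt{q_r})$. Expanding (5) gives $\langle u_i,u_k\rangle=\langle v_i,v_k\rangle$ and $\langle u_i,\mathbf 1\rangle=0$. Thus the $b-1$ functions $u_i$ form an orthonormal basis of the mean zero functions.

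From (4), $c_i=\sqrt{p_iq_{j-1}/q_j}\le\sqrt{p_i/2}$ for $i\in G_j$, and $c_i=\sqrt{p_i}$ for $i\in G_*$. In both cases the triangle inequality gives
$$\|u_i\|_1\le(2+\sqrt2)\sqrt{p_i},$$
which implies (6) after rescaling. Next, pointwise,
$$\sum_{i\ne0}\sqrt{p_i}\,|u_i|\le\sum_{i\ne0}\mathbf 1_{\{i\}}+\sum_{j=1}^r\sqrt{q_j}\,\big(e_{G_{j-1}}+e_{G_j}\big)+(1-p_0)z .$$
Since the groups are disjoint, the right side is at most $1+\sqrt3+1+2<6$. This proves (7) on each subfolder of relative mass at most $1/2$. A subfolder of larger mass must have index 0, and in that case $r=0$. On it only the last term is nonzero, and that term is at most $2(1-p_0)$. □

**Proof of Theorem 1:** On $R^+$, the function $f$ is within $\frac12C\nu(R^+)^\alpha$ of a constant. Since $\psi_R$ has mean zero and is supported on $R^+$, (6) gives (8).

For the converse, let $x\in Q$, let $Q=Q_0\supset Q_1\supset\dots\supset\{x\}$ be the successive folders containing $x$, and put $\nu_j=\nu(Q_j)$. Then
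$$f(x)-f_Q=\sum_j\sum_{R^+=Q_j}a_R\psi_R(x). \tag{15}$$
We use the second bound in (7), and the fact that $t^{\alpha-1}$ is nonincreasing:
$$|f(x)-f_Q|\le12C\sum_j\nu_j^{\alpha-1}(\nu_j-\nu_{j+1})\le12C\int_0^{\nu(Q)}t^{\alpha-1}dt=\frac{12C}{\alpha}\nu(Q)^\alpha. \tag{16}$$
Apply this to $x$ and to $y$, with $Q$ the smallest folder containing both. □

**Proof of Theorem 2:** Round each nonzero distance up to a power of two. This gives an ultrametric $\rho'$ with $\rho\le\rho'\le2\rho$. Starting from $X$, split each folder $Q$ of $\rho'$-diameter $\Delta(Q)>0$ into the classes of the equivalence relation $\rho'(x,y)<\Delta(Q)$. Diameters at least halve at each step, and $\rho'(x,y)$ is the diameter of the smallest folder containing $x$ and $y$.

Take the ladder basis of this tree, with $w_R=2\Delta(R^+)\nu(R)^{1/2}$. The left inequality in (1) follows from (6) as before. If $|a_R|\le w_R$ for all $R$, then (15) and the first bound in (7) give
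$$|f(x)-f_Q|\le12\sum_j\Delta(Q_j)\le24\Delta(Q).$$
Hence $|f(x)-f(y)|\le48\rho'(x,y)\le96\rho(x,y)$. □

The next proof transfers the failure of the Haar basis in the supremum norm to an arbitrary basis, in the spirit of Olevskii (1975).

**Proof of Theorem 3:** Let $w_i$ be weights satisfying (1) for $d$. For a folder $I$ at level $\ell$, that is, of mass $2^{-\ell}$ with $0\le\ell<L$, let $h_I$ equal $\pm1$ on its two halves and zero elsewhere. Define
$$\mu_\ell(i)=\sum_{I\text{ at level }\ell}\langle h_I,\psi_i\rangle^2 .$$
By Parseval's identity, $\mu_\ell$ is a probability distribution on the indices $i$. We first show that it concentrates on a limited range of weights.

Every signed sum of the $h_I$ at level $\ell$ has $[\,\cdot\,]_d\le2^{\ell+1}$. So $\sum_I|\langle h_I,\psi_i\rangle|\le2^{\ell+1}w_i$, and
$$\mu_\ell(i)\le4^{\ell+1}w_i^2. \tag{17}$$
Let $E_k$ be the operator that averages over folders at level $k$, and the identity if $k\ge L$. Each $g=\sum\pm w_i\psi_i$ has $[g]_d\le K$, so $\|g-E_kg\|\le K2^{-k}$. Averaging over the signs gives
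$$\sum_iw_i^2\|\psi_i-E_k\psi_i\|^2\le K^24^{-k}. \tag{18}$$
By Bessel's inequality $2^\ell\mu_\ell(i)\le\|\psi_i-E_\ell\psi_i\|^2$, so $\sum_iw_i^2\mu_\ell(i)\le K^28^{-\ell}$. Therefore
$$\mu_\ell\{i:w_i^2>K^28^{1-\ell}\}\le1/8 .$$
In the other direction, $\sum_i\|E_k\psi_i\|^2\le\operatorname{rank}E_k\le2^k$. Together with (18) this yields
$$\sum_{i:\,w_i^2\le K^28^{-k}}w_i^2\le2K^24^{-k}.$$
Take $s=\lceil\log_2K\rceil+4$ and $k=\ell+s-1$. By (17), the indices in the last sum have $\mu_\ell$-mass at most $32K^24^{-s}\le1/8$. Thus
$$A_\ell=\{i:K^28^{1-\ell-s}<w_i^2\le K^28^{1-\ell}\}$$
satisfies $\mu_\ell(A_\ell)\ge3/4$. The sets $A_0,A_s,A_{2s},\dots$ are disjoint.

Let $M=\lceil\lfloor1/\alpha\rfloor/s\rceil$, so that $(M-1)s<\lfloor1/\alpha\rfloor\le L$. Define $T\psi_i=(-1)^j\psi_i$ for $i\in A_{js}$, $0\le j<M$, and let $T$ vanish on the other basis functions. Then
$$(-1)^j\sum_{I\text{ at level }js}\langle Th_I,h_I\rangle\ge\frac34-\frac14=\frac12. \tag{19}$$
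If the basis has distortion at most $K_\alpha$ for $d^\alpha$, then $[Tf]_{d^\alpha}\le K_\alpha[f]_{d^\alpha}$ for all $f$, because $T$ enlarges no coefficient.

For $x\in X$, let $I_j$ be its folder at level $js$, and put
$$f_x=\sum_{j<M}(-1)^jh_{I_j}(x)\,h_{I_j}.$$
At any point $y$, the numbers $h_{I_j}(x)h_{I_j}(y)$ consist of a run of ones, then at most one $-1$, then zeros. So $|f_x|\le2$. Two points at which $f_x$ differs are at distance at least $2^{-1/\alpha}$, so $[f_x]_{d^\alpha}\le8$.

Since $Tf_x$ has mean zero and $d\le1$, we get $(Tf_x)(x)\le8K_\alpha$. The integral of $(Tf_x)(x)$ over $x$ is the sum of the left sides of (19), which is at least $M/2$. As $M\ge1/(2\alpha s)$, (9) follows.

For sharpness, given $s$, keep only every $s$-th level and the leaves, and take the ladder basis of the resulting tree. For $\beta>0$ use the weights $2\nu(R^+)^\beta\nu(R)^{1/2}$. The smallest remaining folder containing $x$ and $y$ has mass at most $2^sd(x,y)$. The argument of Theorem 2 therefore gives distortion at most $24\cdot2^{s\beta}/(1-2^{-s\beta})$ for $d^\beta$. Take $\beta=1$ and $\beta=\alpha$. □

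Before proving Theorem 4 we establish two lemmas. The first describes the obstruction. It applies to finite datasets too, and shows for instance that the least distortion of $N$ equally spaced, equally weighted points on a line tends to infinity.

**Lemma 2** *For all $K,D\ge1$ there is an integer $n\ge64$ with the following property. Suppose $\nu$ is doubling with constant $D$ on the compact space $(X,\rho)$, and some basis has distortion at most $K$ for $\omega\circ\rho$. Then there are no $h>0$ and $x_0,\dots,x_n\in X$ such that*
$$\tfrac12h|j-k|\le\rho(x_j,x_k)\le h|j-k|\quad\text{for all }j,k,\qquad \omega(nh)\ge\tfrac12n\,\omega(h). \tag{20}$$

**Proof:** Put $\kappa(\epsilon)=D^{-\lceil\log_2(3/\epsilon)\rceil}$ and $M=\lfloor16K\rfloor+1$. Choose powers of two $1=\epsilon_1>\dots>\epsilon_M$ such that
$$8K^2\epsilon_{\ell+1}\le(\epsilon_\ell/64)^2\,\kappa\big(\epsilon_\ell/(64K)\big). \tag{21}$$
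Let $n$ be a power of two with $\epsilon_Mn\ge64K$.

Suppose (20) holds, and rescale so that $h=\omega(1)=1$. Then $\omega(t)\le t$ for $t\ge1$, and $\omega(t)\ge\frac12\min\{t,n\}$ for all $t$. Let $v=\nu(B(x_0,2n))$. This ball lies in $B(x_k,3n)$, so doubling gives $\nu(B(x_k,\epsilon n))\ge\kappa(\epsilon)v$ for $\epsilon\le1$.

Write $\Phi_i=w_i\psi_i$. For a set $S$ of indices define
$$\rho_S(x,y)=\sum_{i\in S}|\Phi_i(x)-\Phi_i(y)|,\qquad W(S)=\sum_{i\in S}w_i^2 .$$
By (1), every finite sum $\sum\theta_i\Phi_i$ with $|\theta_i|\le1$ has seminorm at most $K$. Choosing signs, we obtain for every $S$
$$\rho_S(x,y)\le K\omega(\rho(x,y)). \tag{22}$$
We will find $M$ disjoint sets of indices, each of which gives the chain $x_0,\dots,x_n$ length at least $n/16$.

*Step 1: a set with small $W$ separates two given points.* Let $a=x_k$ and $a'=x_{k+r}$ with $r\ge1$, and let $f=\frac12(r/2-\rho(a,\cdot))_+$. Then $[f]_{\omega\circ\rho}\le1$, so the numbers $\theta_i=\langle f,\psi_i\rangle/w_i$ lie in $[-1,1]$. The partial sums of the expansion of $f$ are equicontinuous and converge in $L^2$. As $\nu$ has full support, they converge pointwise. Therefore
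$$r/4=f(a)-f(a')=\sum_i\theta_i\big(\Phi_i(a)-\Phi_i(a')\big).$$
Let $S=\{i:|\theta_i|>1/(8K)\}$. By (22), the other indices contribute at most $r/8$. Hence
$$\rho_S(a,a')\ge r/8,\qquad W(S)\le64K^2\|f\|^2\le4K^2r^2v. \tag{23}$$

*Step 2: a set with much smaller $W$ is negligible.* For every set $S$, point $a$ and $t\ge1$,
$$\sum_{i\in S}|\Phi_i(a)|\le Kt+\big(W(S)/\nu(B(a,t))\big)^{1/2}. \tag{24}$$
It suffices to treat finite $S$. Let $g=\sum_{i\in S}\pm\Phi_i$, with signs chosen so that $g(a)$ is the left side. Then $g\ge g(a)-Kt$ on $B(a,t)$, while $\|g\|^2=W(S)$. This gives (24).

*Step 3: different scales use different indices.* Cut the chain into $1/\epsilon_\ell$ consecutive segments of $r_\ell=\epsilon_\ell n$ steps. Apply Step 1 to the endpoints of each segment, and let $S_\ell$ be the union of the resulting sets. Then $W(S_\ell)\le4K^2\epsilon_\ell n^2v$.

Let $T_\ell=\bigcup_{j>\ell}S_j$, so that $T_M$ is empty and $W(T_\ell)\le8K^2\epsilon_{\ell+1}n^2v$ for $\ell<M$. By (21), and by (24) with $t=r_\ell/(64K)$,
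$$\sum_{i\in T_\ell}|\Phi_i(x_k)|\le r_\ell/32\qquad\text{for all }k.$$
So for $A_\ell=S_\ell\setminus T_\ell$, the endpoints of each segment are at $\rho_{A_\ell}$-distance at least $r_\ell/8-r_\ell/16=r_\ell/16$. The triangle inequality gives
$$\sum_{k=1}^n\rho_{A_\ell}(x_{k-1},x_k)\ge n/16 .$$
The sets $A_\ell$ are disjoint. Summing over $\ell$ and applying (22) to their union gives $Mn/16\le Kn$, contrary to the choice of $M$. □

For the positive direction we use the following published construction. From here through the proof of Theorem 4, implied constants may depend on the space, the measure, $\eta$ and $\omega$, but not on the scales.

**Fact** (Auscher & Hytönen, 2013, with the random cubes of Hytönen & Tapiola, 2014). *Let $(X,\rho,\nu)$ be as in Theorem 4, and let $0<\eta<1$. There are $0<\delta\le1/60$, $c>0$, an integer $k_0$, and the following objects for $k\ge k_0$.*

- *Increasing finite sets $Z_k\subset X$ that are $\delta^k$-separated and $2\delta^k$-dense. Of these, $Z_{k_0}$ and no other is a single point.*
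- *Increasing spaces $V_k$ with dense union in $L^2(\nu)$, where $V_{k_0}$ consists of the constants.*
- *Orthonormal bases $\{\phi_{k,z}\}_{z\in Z_k}$ of $V_k$ and $\{\xi_{k,z}\}_{z\in Z_{k+1}\setminus Z_k}$ of $V_{k+1}\ominus V_k$.*

*With $m_{k,z}=\nu(B(z,\delta^k))$, each $u\in\{\phi_{k,z},\xi_{k,z}\}$ satisfies, whenever $\rho(x,x')\le\delta^k$,*
$$|u(x)|\lesssim m_{k,z}^{-1/2}e^{-c\rho(x,z)/\delta^k},\qquad |u(x)-u(x')|\lesssim\Big(\frac{\rho(x,x')}{\delta^k}\Big)^\eta m_{k,z}^{-1/2}e^{-c\rho(x,z)/\delta^k}.$$

Call a family of functions $g_i$, with associated masses $m_i>0$, *tame* if
$$\|g_i\|_1\lesssim m_i^{1/2},\qquad\sum_im_i^{1/2}|g_i|\lesssim1 .$$
By doubling, for each fixed $c'>0$, the integral of $e^{-c'\rho(x,z)/\delta^k}$ over $x$ is $O(m_{k,z})$, and its sum over $z\in Z_{k+1}$ is $O(1)$. So at each level both bases in the Fact are tame, with masses $m_{k,z}$.

The same bounds give the usual direct and inverse estimates. If $P_k$ is the orthogonal projection on $V_k$ and $g\in V_k$, then
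$$\|f-P_kf\|_\infty\lesssim\omega(\delta^k)[f]_{\omega\circ\rho},\qquad |g(x)-g(y)|\lesssim\|g\|_\infty\min\Big\{1,\Big(\frac{\rho(x,y)}{\delta^k}\Big)^\eta\Big\}. \tag{25}$$
For the first, integrate $f(x)-f(y)$ against the kernel $\sum_z\phi_{k,z}(x)\phi_{k,z}(y)$, using $P_k\mathbf 1=\mathbf 1$ and $\omega(t)\le(1+t/\delta^k)\omega(\delta^k)$. For the second, expand $g$ and use $|\langle g,\phi_{k,z}\rangle|\lesssim m_{k,z}^{1/2}\|g\|_\infty$.

The union of the wavelet bases of many levels is not uniformly tame. The next lemma replaces it by a basis that is.

**Lemma 3** *If $X$ is geodesic and $k_0\le j\le k$, then $V_{k+1}\ominus V_j$ has a tame orthonormal basis, with constants independent of $j$ and $k$.*

**Proof:** We may assume $j<k$, so that $\operatorname{diam}X\ge\delta^k$. For each $x\in Z_k$ there is a point at distance $\delta^k/4$ from $x$, and within $2\delta^{k+1}$ of that point there is some $y(x)\in Z_{k+1}$. Since $0<\rho(x,y(x))<\delta^k/2$, the points $y(x)$ are distinct and lie outside $Z_k$. For $a\in Z_j$ put
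$$J_a=\{y(x):x\in Z_k,\ \rho(x,a)<\delta^j/2\},\qquad M_a=\sum_{y\in J_a}m_{k,y}.$$
The sets $J_a$ are disjoint. For the points $x$ that define $J_a$, the balls $B(x,\delta^k/2)$ are disjoint and lie in $B(a,\delta^j)$, while the balls $B(x,3\delta^k)$ cover $B(a,\delta^j/4)$. By doubling, $M_a$ is comparable to $m_{j,a}$.

On $J_a$ take the probabilities $p_y=m_{k,y}/M_a$. Let $u_i$ be the functions (5) for these probabilities, and set $\chi_a=\sum_{y\in J_a}\sqrt{p_y}\,\xi_{k,y}$. Consider three families:

1. $\phi_{k,x}+\sum_{a\in Z_j}\langle\phi_{k,x},\phi_{j,a}\rangle(\chi_a-\phi_{j,a})$, for $x\in Z_k$, with masses $m_{k,x}$.
2. $\sum_{y\in J_a}\sqrt{p_y}\,u_i(y)\,\xi_{k,y}$, for each $a$ and each unmarked $i\in J_a$, with masses $m_{k,i}$.
3. The functions $\xi_{k,y}$ with $y$ in no $J_a$, with masses $m_{k,y}$.

The first family is the image of $\{\phi_{k,x}\}$ under the isometry that fixes $V_k\ominus V_j$ and sends $\phi_{j,a}$ to $\chi_a$. It is thus an orthonormal basis of $(V_k\ominus V_j)\oplus\operatorname{span}\{\chi_a\}$. By Lemma 1, the other two families form an orthonormal basis of the complement of $\operatorname{span}\{\chi_a\}$ in $V_{k+1}\ominus V_k$. Together the three give an orthonormal basis of $V_{k+1}\ominus V_j$.

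To check tameness, observe that if $\{g_i\}$ is tame with masses $m_i$, then the functions $\sum_ic_{li}g_i$ are tame with masses $\tilde m_l$ provided
$$\sum_i|c_{li}|m_i^{1/2}\lesssim\tilde m_l^{1/2},\qquad\sum_l\tilde m_l^{1/2}|c_{li}|\lesssim m_i^{1/2}. \tag{26}$$
For the second family, (26) is Lemma 1, with constants 4 and 6. For the $\chi_a$ with masses $M_a$, it holds with constant 1. So $\{\chi_a-\phi_{j,a}\}$ is tame with masses $m_{j,a}$.

The matrix of inner products of two tame families also satisfies (26). For instance,
$$\sum_a|\langle\phi_{k,x},\phi_{j,a}\rangle|\,m_{j,a}^{1/2}\le\|\phi_{k,x}\|_1\Big\|\sum_am_{j,a}^{1/2}|\phi_{j,a}|\Big\|_\infty\lesssim m_{k,x}^{1/2},$$
and the other inequality is symmetric. Hence the first family is a sum of two tame families with the same masses, and is tame. The third family is tame as well, and so is the union of the three. □

**Proof of Theorem 4:** *Necessity.* Suppose a basis of finite distortion exists, and let $n$ be given by Lemma 2.

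For (a) we use the following characterization (Tyson & Wu, 2005). If $\rho$ is not a snowflake, then for every $\epsilon>0$ there is a metric on the disjoint union of $X$ and $[0,1]$ that equals a positive multiple $\lambda\rho$ on $X$, is Euclidean on $[0,1]$, and places every point of $[0,1]$ within $\epsilon$ of $X$. Take $\epsilon=1/(6n)$, and choose $x_k\in X$ within $\epsilon$ of $k/n$. Then (20) holds with $\omega(t)=t$ and $h=4/(3n\lambda)$, a contradiction.

For (b), a geodesic of length $\operatorname{diam}X$ contains $n+1$ points with any spacing $h\le\operatorname{diam}X/n$. Lemma 2 therefore gives $\omega(nh)<\frac n2\omega(h)$ for all such $h$. If $t\le\operatorname{diam}X$ and $n^js\le t<n^{j+1}s$, then
$$\omega(t)\le n\,\omega(n^js)\le n(n/2)^j\omega(s).$$
This implies (10) with $A=n$ and $\gamma=1-1/\log_2n$.

*Sufficiency.* For (b), apply the Fact with $\gamma<\eta<1$. We select scales at which $\omega$ halves, a classical device (Oskolkov, 1977). Starting from $k_0$, let $k_{l+1}$ be the least $k$ with $\omega(\delta^k)\le\frac12\omega(\delta^{k_l})$, and put $t_l=\delta^{k_l}$. By minimality and concavity,
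$$\tfrac\delta2\,\omega(t_l)\le\omega(t_{l+1})\le\tfrac12\omega(t_l).$$
Let $\{g_{l,i}\}$ be the tame basis of $V_{k_{l+1}}\ominus V_{k_l}$ from Lemma 3, with masses $\tilde m_{l,i}$. These functions and the constant form a basis of $L^2(\nu)$. By (25),
$$|\langle f,g_{l,i}\rangle|=|\langle f-P_{k_l}f,g_{l,i}\rangle|\lesssim[f]_{\omega\circ\rho}\,\omega(t_l)\,\tilde m_{l,i}^{1/2}.$$

Conversely, suppose $|\langle f,g_{l,i}\rangle|\le\omega(t_l)\tilde m_{l,i}^{1/2}$ for all $l,i$. By tameness, the component of $f$ in $V_{k_{l+1}}\ominus V_{k_l}$ has supremum $O(\omega(t_l))=O(\omega(t_{l+1}))$. The sum of these components converges uniformly. With $t=\rho(x,y)$, (25) gives
$$|f(x)-f(y)|\lesssim\sum_{l\ge1}\omega(t_l)\min\{1,(t/t_l)^\eta\}.$$
The terms with $t_l\le t$ decay geometrically and sum to $O(\omega(t))$. For the other terms we have $t<t_l\le\operatorname{diam}X$, so (10) bounds them by $A\,\omega(t)(t/t_l)^{\eta-\gamma}$. These also sum to $O(\omega(t))$. Hence the distortion is finite.

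For (a), let $\rho$ be comparable to $\sigma^\beta$. Then $\nu$ is doubling for $\sigma$. Repeat the argument on $(X,\sigma)$ with $\omega(t)=t^\beta$, $\eta>\beta$ and $k_l=k_0+l$. The numbers $\omega(t_l)$ form a geometric sequence, and the wavelets of a single level are already tame, so Lemma 3 is not needed. □

**Proof of Theorem 5:** The empirical coefficient $\tilde a_R$, formed for any $R$, is unbiased and has variance at most $1/n$. Keep $\tilde a_X$ and those $\tilde a_R$ with $C^2\nu(R^+)^{2\alpha}\nu(R)\ge1/n$, and set the rest to zero. By (8) and Parseval's identity, the risk of this estimator is at most $4\mathcal E_n$.

For the lower bound we use Assouad's method. Put
$$\theta_X=\frac{\alpha}{48\sqrt n},\qquad\theta_R=\frac\alpha{48}\min\{C\nu(R^+)^\alpha\nu(R)^{1/2},\,n^{-1/2}\}.$$
Consider the functions $f=\pm\theta_X+\sum_R\pm\theta_R\psi_R$, with labels in $\{-1,1\}$. By Theorem 1 they are $(C,\alpha)$-Hölder, and by (16) they satisfy $|f|\le1/2$.

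Let two such functions $f,g$ differ in the sign of one coefficient, of size $\theta$. The Kullback–Leibler divergence between the two samples is at most
$$n\int\frac{(f-g)^2}{1-g^2}\,d\nu\le\frac{16}3n\theta^2\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. Since $(\hat a-\theta)^2+(\hat a+\theta)^2\ge2\theta^2$, any estimate $\hat a$ of this coefficient has mean squared error at least $\theta^2/2$, on average over the two signs. Averaging over all signs and summing over the coefficients gives the lower bound $\alpha^2\mathcal E_n/4608$.

It remains to analyze (11). Since $n\ge3$ we have $\tau\le1$, and by (3) at most $1/\tau\le n$ coefficients are estimated. For each of them, (7) gives $|\psi_R|\le6/\sqrt\tau$. So the summands of $\tilde a_R$ have variance at most 1 and deviate from their mean by at most $7/\sqrt\tau$. Bernstein's inequality gives
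$$\Pr\big[|\tilde a_R-a_R|>7\sqrt\tau\big]\le2\exp\Big(-\frac{49n\tau}{2+98/3}\Big)\le2e^{-n\tau}=n^{-2}.$$
Hence, with probability at least $1-1/n$, all estimated coefficients satisfy
$$|\hat a_R|\le|a_R|,\qquad|\hat a_R-a_R|\le\min\{|a_R|,14\sqrt\tau\}. \tag{27}$$
The remaining coefficients satisfy (27) with $\hat a_R=0$, because $|f|\le1$ and (6) give $|a_R|\le4\sqrt\tau$.

Truncation to $[-1,1]$ increases neither the error nor any Hölder seminorm. The first inequality in (27) and Theorem 1 now give the smoothness claim. The second inequality, with (8) and the bound $\|\hat f-f\|^2\le4$ on the exceptional event, gives
$$\mathbb E\|\hat f-f\|^2\le196\tau+\sum_{R\text{ light}}\min\{4C^2\nu(R^+)^{2\alpha}\nu(R),\,196\tau\}+\frac4n ,$$
which implies (13). □
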